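# The Minimal Price of a Model-Agnostic LLM Watermark

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how much KL distortion a watermark for a large language model (LLM) must spend when it is generated token by token and detected without the model. We optimize over all keys, sampling rules and detectors, against all models with entropy at least $H$ per token, and solve the problem for long texts. As $\alpha\to0$, type I error $\alpha$ and type II error $\beta$ cost $(1+o(1))(1-\beta)\log(1/\alpha)/\eta$ nats, where $\eta<1$ solves an explicit equation for each vocabulary size $V$. In the large-vocabulary limit the equation is $\psi(1)-\psi(1-\eta)=H$, with $\psi$ the digamma function. The optimum is approached by a red-green list watermark with a very short green list and a random bias. Any fixed green list ratio loses a factor of order at least $\log V$. Moreover, on every permutation-invariant i.i.d. source, a red-green list with constant parameters is within a factor of two of the best watermark. Finally, marginal distortion-freeness costs nothing to first order.

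## 1 Introduction

A watermark lets the provider of an LLM recognize its own texts. The red-green list scheme of Kirchenbauer et al. (2023) uses a key to color a fraction $\gamma$ of the vocabulary green and adds a bias $\delta$ to the green logits. It is practical because the generator needs only the current next-token distribution, and the detector needs only the key and the text.

Cai et al. (2024) propose to regard the KL divergence between the keyed model and the original one as the *price* of a watermark, and ask for the minimal price of a red-green list. They measure detection ability by the gain in green probability, prove that a constant $\delta$ is optimal for this proxy, and learn it online with their algorithm DualGA. They choose $\gamma$ through a certainty equivalent problem and suggest other statistics, such as the autocovariance of the colors. Their lower bound for general watermarks (Proposition 3.1 there) does not use the detector's ignorance of the model.

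One nat of distortion is now known to buy one nat of evidence, measured by $\log(1/\alpha)$, if the detector knows the model (W. He et al., 2026) or if the generator may reweight whole texts (arXiv:2512.05333). Other recent work optimizes the sampling rule for a prescribed family of scores (Gloaguen et al., 2026; Li et al., 2026; Wang et al., 2026). To our knowledge, the optimal rate of exchange under both practical restrictions has not been studied. We ask: *How much evidence can one nat of distortion buy, if the generator cannot look ahead and the detector cannot see the model? Does any watermark buy it more cheaply than a red-green list?*

Our contributions are as follows. In Section 2, we determine the minimax rate at every entropy and every vocabulary size (Theorem 2.3). The lower bound comes from a model whose probabilities are normalized stable random variables. The upper bound comes from writing Shannon entropy as an integral over red-green lists of different biases (Lemma 2.2), which leads to an online algorithm (Algorithm 1). In Section 3, we show that a fixed green list ratio is suboptimal by an unbounded factor (Proposition 3.1). We then compare red-green lists with the best watermark source by source (Theorem 3.2) and treat the marginal distortion-free criterion (Proposition 3.4). Related literature and proofs are in the appendices.

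### 1.1 Model Setup

The vocabulary has size $V\ge2$, and logarithms are natural. We write $\mathrm{Ent}$ for entropy, $D_{\rm kl}$ for KL divergence, $d(\cdot\|\cdot)$ for its binary version, and $\mathrm{Unif}$ for the uniform distribution. For $x\in(0,\infty)^V$, let
$$\langle p,x\rangle=\sum_v p_vx_v,\qquad \|x\|_\theta=\Big(\frac1V\sum_v x_v^\theta\Big)^{1/\theta}.$$
We often use the Gibbs variational inequality
$$D_{\rm kl}(q\|p)\ \ge\ \sum_v q_v\log x_v-\log\langle p,x\rangle, \tag{1}$$
which is an equality when $q_v\propto p_vx_v$.

A *source* draws the next-token distribution $p_t$ from a law that depends only on the *history* $(p_1,y_1,\dots,p_{t-1},y_{t-1})$. For a language model (LM) with a fixed prompt, this law is a point mass. An LM with a random prompt is also a source.

A *watermark* consists of a random key $\mathcal K$ and rules that compute a distribution $q_t$ from $\mathcal K$, the history and $p_t$. The token $y_t$ is sampled from $q_t$. The price for a text of length $T$ is
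$$\mathrm{KL}=\mathbb E\sum_{t=1}^T D_{\rm kl}(q_t\|p_t).$$
By the chain rule, this is the divergence between the watermarked and original LMs, averaged over the key and the prompt.

A *detector* is a binary function $\mathcal D(\mathcal K,y_1,\dots,y_T)$. Its type I error is at most $\alpha$ if it flags each fixed text with probability at most $\alpha$ over the key. Its type II error is the probability that it misses the watermarked text. We assume $\alpha,\beta>0$ and $\alpha+\beta<1$ throughout.

## 2 Exchange Rate between Model Distortion and Detection Ability

### 2.1 Constrained Optimization Formulation

A deterministic model cannot be watermarked at a finite price, so some entropy is needed. We assume nothing else.

**Assumption 2.1.** There are constants $0<H<\log V$ and $B\ge0$ such that, along every history and for every $t$,
$$\sum_{s=1}^t\mathbb E[\mathrm{Ent}(p_s)\mid\text{history before }s]\ \ge\ Ht-B .$$

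For a fixed LM and prompt, this says that every prefix has average entropy at least $H$, up to a total deficit $B$. Individual tokens may be deterministic, and no stationarity is required. Let $\mathcal M$ be the class of these sources, and consider
$$\mathrm{OPT}_T:=\inf_{\text{watermark},\,\mathcal D}\ \sup_{\mathcal M}\ \mathrm{KL}\quad\text{s.t. type I error}\le\alpha,\quad \text{type II error}\le\beta\text{ on all of }\mathcal M .$$
Extra tokens can be left unwatermarked and ignored, so $\mathrm{OPT}_T$ is nonincreasing in $T$. We denote its limit by $\mathrm{OPT}$.

### 2.2 Analytical Solution of the Optimization Problem

For $\theta>0$ and $u>-1$, define
$$\varphi_u(p)=\sum_v\log(1+up_v),\qquad \ell_{V,\theta}(u)=\frac V\theta\log\Big(1+\frac{(1+u)^\theta-1}{V}\Big),\qquad \ell_{\infty,\theta}(u)=\frac{(1+u)^\theta-1}{\theta}.$$
For $\theta\in(0,1)$ and $V\le\infty$, let
$$h_V(\theta)=\int_0^\infty\big(\ell_{V,\theta}(u)-\log(1+u)\big)\frac{du}{u^2}.$$
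Let $Z_1,\dots,Z_V$ be i.i.d. positive $\theta$-stable variables, so that $\mathbb Ee^{-sZ_v}=e^{-s^\theta}$. We write $P_\theta$ for the random probability vector proportional to $(Z_1,\dots,Z_V)$.

**Lemma 2.2.**

(a) For every $p$ and $u>0$, we have $0\le\varphi_u(p)-\log(1+u)\le u^2/2$, and
$$\mathrm{Ent}(p)=\int_0^\infty\big(\varphi_u(p)-\log(1+u)\big)\frac{du}{u^2}.$$

(b) For every positive $x$, we have $\mathbb E\log\langle P_\theta,x\rangle=\log\|x\|_\theta$. Moreover, $\mathbb E\,\mathrm{Ent}(P_\theta)=h_V(\theta)$.

(c) The function $h_V$ is an increasing bijection from $(0,1)$ onto $(0,\log V)$. As $V\to\infty$, it increases to $h_\infty(\theta)=\psi(1)-\psi(1-\theta)$.

We call $\eta_V(H):=h_V^{-1}(H)$ the *exchange rate*. It decreases to $\eta_\infty(H)$ as $V\to\infty$.

**Theorem 2.3.** Let $\eta=\eta_V(H)$.

(a) For every $T$, we have $\mathrm{OPT}_T\ge d(1-\beta\|\alpha)/\eta$.

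(b) We have $\mathrm{OPT}\le(1-\beta)\log(V/\alpha)/\eta$.

(c) Fix $H$ and $B$, and let $\alpha\to0$. Allow $\beta\le1/2$ and $V$ to vary, with $\log\log V=o(\log(1/\alpha))$. Then
$$\mathrm{OPT}=(1+o(1))\,\frac{(1-\beta)\log(1/\alpha)}{\eta_V(H)}.$$

The upper bounds in (b) and (c) are achieved by red-green list watermarks.

The following table gives some values in the large-vocabulary limit.

| Entropy $H$ per token | Distortion per nat of evidence, $1/\eta_\infty(H)$ |
|---|---|
| $H\to0$ | $\sim\pi^2/(6H)$ |
| $3\log2-\pi/2\approx0.51$ | $4$ |
| $2\log2\approx1.39$ | $2$ |
| $3\log2+\pi/2\approx3.65$ | $4/3$ |
| $H\to\infty$ | $1+(1+o(1))/H$ |

We make two remarks on the implications.

- Low entropy makes a watermark more expensive, and a longer text does not remove this cost. Part (a) holds for every $T$, however large the total entropy $HT$ is.
- The type I error sets the price. Given enough tokens, the type II error can be made arbitrarily small for at most $\log(V/\alpha)/\eta$ nats.

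Part (a) follows by applying the next proposition to $P_\eta$.

**Proposition 2.4.** Let the $p_t$ be i.i.d. copies of a random vector $p$ such that
$$\mathbb E\log\langle p,x\rangle\le\log\|x\|_\theta\quad\text{for all }x\in(0,\infty)^V. \tag{2}$$
Then every watermark and detector with errors at most $\alpha$ and $\beta$ on this source satisfy $\mathrm{KL}\ge d(1-\beta\|\alpha)/\theta$.

The proposition allows arbitrary keys and arbitrary memory. It therefore covers context hashing, the autocovariance statistic and error-correcting codes.

### 2.3 Online Algorithm with Random $\delta$

A *multiplier* is an exchangeable random vector $X\in(0,\infty)^V$ whose coordinates have integrable logarithms. A green list with bias $\delta$ is the multiplier equal to $e^\delta$ on the list and to $1$ elsewhere.

> **Algorithm 1: Soft watermarking until detection**
>
> **Input:** an exponent $\theta$, a level $\alpha$, and a key of i.i.d. multipliers $X_1,X_2,\dots$
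>
> Set $M_0=1$. For $t=1,\dots,T$:
> 1. If $\max_{s<t}M_s<1/\alpha$, set $q_{t,v}\propto p_{t,v}X_{t,v}$. Otherwise set $q_t=p_t$.
> 2. Sample $y_t\sim q_t$.
> 3. Set $e_t=\big(X_{t,y_t}/\|X_t\|_\theta\big)^\theta$ and $M_t=M_{t-1}e_t$.
>
> **Detection:** recompute $M_t$ from the key and the text, and flag the text if $\max_tM_t\ge1/\alpha$.

The analysis compares the evidence earned in one step, divided by $\theta$, with the distortion paid. We call the difference the *surplus*:
$$S_\theta(p):=\mathbb E\Big[\sum_vq_v\log X_v-\log\|X\|_\theta-D_{\rm kl}(q\|p)\Big]=\mathbb E\big[\log\langle p,X\rangle-\log\|X\|_\theta\big]. \tag{3}$$
The second equality is the equality case of (1).

Suppose one random token is green, with bias $\log(1+u)$. The surplus is then $(\varphi_u(p)-\ell_{V,\theta}(u))/V$. By Lemma 2.2(a), its integral against $du/u^2$ is $(\mathrm{Ent}(p)-h_V(\theta))/V$. Thus a heavy-tailed random bias makes the surplus depend on the model only through its entropy. It remains to truncate $du/u^2$ to a finite measure.

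### 2.4 Algorithm Analysis

**Theorem 2.5.** Suppose that $e_t\le b$ always, which holds with $b=V$. Suppose also that, for some $\mu>0$ and $A\ge0$, along every history and for every $t$,
$$\sum_{s\le t}\mathbb E[S_\theta(p_s)\mid\text{history before }s]\ \ge\ \mu t-A .$$
Put $C=\theta^{-1}\log(b/\alpha)+A$. Then Algorithm 1 has type I error at most $\alpha$, price at most $C$, and type II error at most $C/(\mu T)$.

**Proposition 2.6.** Let $\theta,\varepsilon\in(0,1)$.

(a) *One green token.* Let the green list be one uniformly random token. Let the bias be $\log(1+u)$, where $u$ is independent of the list and has density $\varepsilon/u^2$ on $[\varepsilon,\infty)$. Then, for every $p$,
$$S_\theta(p)\ge\frac\varepsilon V\big(\mathrm{Ent}(p)-h_V(\theta)-\varepsilon/2\big).$$

(b) *A short green list.* Let $V\ge3$, and set
$$R=\Big(\frac{\log V+1/(1-\theta)}{\theta\varepsilon}\Big)^{1/(1-\theta)},\qquad\gamma=\frac{\varepsilon}{R(1+\log V)}.$$
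Let $\nu$ be the measure $du/u^2$ on $[\varepsilon,R]$ plus an atom of mass $(\log V)/R$ at $R$, and let $|\nu|$ be its total mass. Color each token green independently with probability $\gamma$, and use the bias $\log(1+u)$ with an independent $u\sim\nu/|\nu|$. Then $e_t\le(1+R)^\theta$, and for every $p$,
$$S_\theta(p)\ge c\,\big(\mathrm{Ent}(p)-h_\infty(\theta)-2\varepsilon\big),\qquad c=\gamma/|\nu|\in[\varepsilon\gamma/2,\ \varepsilon\gamma].$$

Part (a) gives the exact rate at each $V$, but its guarantee needs a text length at least proportional to $V$. Part (b) reaches any rate below $\eta_\infty(H)$ with a length polylogarithmic in $V$.

**Remark.** The multiplier in (a) does not involve $\theta$, so $H$ need not be known. Replace $M_t$ by a mixture $\sum_\theta w_\theta M_t^{(\theta)}$ over rational $\theta\in(0,1)$, with positive weights summing to one. At stopping, $M_t^{(\theta)}\le V/(\alpha w_\theta)$. Hence Theorem 2.5 holds for all these $\theta$ at once, with $b=V/w_\theta$.

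## 3 Discussions on Green Lists and Distortion Criteria

### 3.1 The Price of a Fixed Green List Ratio

The short lists of Proposition 2.6 cannot be replaced by lists of a fixed proportion.

**Proposition 3.1.** Suppose that each step uses a green list of size $\gamma V$, determined by the key and the history. Allow any real bias $\delta_t$ depending on the key, the history and $p_t$, and allow any detector. On some source in $\mathcal M$, errors $\alpha$ and $\beta$ require
$$\mathrm{KL}\ \ge\ 2\gamma(1-\gamma)\,\frac{\log V}{H}\,d(1-\beta\|\alpha).$$

The optimal coefficient $1/\eta_V(H)$ is bounded in $V$. Hence, for fixed $\gamma$, the soft red list, DualGA and its autocovariance variant all lose a factor of order at least $\log V$. The certainty equivalent choice of $\gamma$ cannot see this loss, because it replaces the random green mass by its mean.

### 3.2 Comparison with the Best Watermark on Each Source

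We now leave the worst case. Let the $p_t$ be i.i.d. with a permutation-invariant law $\xi$ that is not concentrated on point masses. The watermark and the detector may be tuned to $\xi$. The invariance expresses that the detector does not know which tokens are likely. Define
$$\eta(\xi)=\inf\{\theta>0:\text{(2) holds}\},\qquad \eta_{\rm rg}(\xi)=\inf\{\theta>0:\ \mathbb E\varphi_u(p)\le\ell_{\infty,\theta}(u)\text{ for all }u>-1\}.$$

**Theorem 3.2.**

(a) On this source, every watermark with errors $\alpha$ and $\beta$ pays at least $d(1-\beta\|\alpha)/\eta(\xi)$. The infimum of the price over watermarks and text lengths is at most $(1-\beta)\log(V/\alpha)/\eta(\xi)$.

(b) For Algorithm 1 with independently colored tokens and constant parameters $(\gamma,\delta)$, switched on by a coin in the key, the infimum is at most $(1-\beta)\log(V/\alpha)/\eta_{\rm rg}(\xi)$.

(c) We have
$$\eta_{\rm rg}(\xi)\le\eta(\xi)\le2\,\eta_{\rm rg}(\xi).$$
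If $p$ is almost surely uniform on its support, the factor $2$ improves to $\kappa_V=V\log V/\log V!=1+O(1/\log V)$.

The best list need not be a short green one.

**Example 3.3.** If $p$ is uniform on two random tokens, then $\eta_{\rm rg}(\xi)=1/(2\log2)\approx0.72$. This value is approached as $u\to-1$, that is, by banning a very short red list. By Theorem 3.2(c), no watermark has a better rate in the limit $V\to\infty$.

### 3.3 Comparison with Marginal Distortion-Free Watermarks

Cai et al. (2024) point out that a watermark whose average over keys equals the original model still pays in KL divergence. For such a watermark, the price is the sampling entropy lost by fixing the key (Li et al., 2026). Theorem 2.3(a) bounds this loss from below, and the bound remains sharp under the additional constraint.

**Proposition 3.4.** Let $0<\theta<a<1$ and $c=1/a-1$. Run Algorithm 1 with i.i.d. positive $a$-stable coordinates $X_{t,v}$, using $q_{t,v}\propto p_{t,v}^{1/a}X_{t,v}$ until it stops. Averaged over the key, the text has exactly its unwatermarked law. The surplus, defined by the first expression in (3), is
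$$S_\theta(p)=c\,\big(\mathrm{Ent}(p)-h_{V,a}(\theta)\big),$$
where the constant $h_{V,a}(\theta)$ is at most $h_\infty(\theta/a)$ and tends to $h_V(\theta)$ as $a\to1$. Consequently, Theorem 2.3(b) also holds for marginally distortion-free watermarks.

## 4 Conclusion

We have determined the worst-case rate at which a token-by-token, model-agnostic watermark converts KL distortion into evidence. Red-green lists attain this rate once the list is short and the bias is random. The lower bounds hold at every text length. The upper bounds need long texts and fresh key randomness at every position, and they do not address robustness to edits. The exact price for short texts and the best constant in Theorem 3.2(c) remain open.

## A Related Literature

**Watermarking under a KL constraint.** The closest work is Cai et al. (2024), whose price we adopt. Their constant bias is optimal for given lists and the unweighted green count. This is consistent with our random bias, since our detector weights each token by its bias. Wang et al. (2026) tune $(\gamma,\delta)$ through a normal approximation to the power under a Dirichlet prior. Gloaguen et al. (2026) show that exponential tilting maximizes a given score under a KL constraint, and they leave joint optimization with the detector open. Li et al. (2026) solve an entropy-regularized transport problem for Gumbel scores. These works do not give a matching converse over all keys and detectors.

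**Limits of detection.** Huang et al. (2023) and H. He et al. (2026) optimize couplings of whole texts and constrain the distortion after averaging over the key. Lattimore (2026) bounds the text length needed without the model, and also expresses ignorance of the model by a symmetric i.i.d. source. Tsur et al. (2025) advocate heavy-tailed scores. Su et al. (2026) and Huang et al. (2026) use test martingales for detection.

**Tools from other areas.** Our rate is an analogue of capacity per unit cost, where rare signals are also optimal (Verdú, 1990). Condition (2) is the dual form of a strong data processing inequality, in the spirit of Ahlswede and Gács (1976). The stable identity in Lemma 2.2(b) is classical, and $h_\infty$ is the mean entropy of a Poisson–Dirichlet distribution (see Ruelle, 1987; Pitman and Yor, 1997). The averaging identity in Proposition 3.4 is the stable mixture representation of the logit model (Cardell, 1997). Theorem 3.2(c) uses the permanent inequality of Bristiel and Caputo (2024) and a convexity fact of Vontobel (2013).

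## B Proofs and Discussions in Section 2

### B.1 Proof of Lemma 2.2

*Part (a).* Concavity gives $r\log(1+u)\le\log(1+ur)\le ur$ for $r\in[0,1]$. Summing over $r=p_v$ and using $u-\log(1+u)\le u^2/2$ gives the two bounds. For $0<r<1$, integration by parts gives
$$\int_0^\infty\big(\log(1+ur)-r\log(1+u)\big)\frac{du}{u^2}=\int_0^\infty\frac{r(1-r)\,du}{(1+ur)(1+u)}=-r\log r .$$
Both sides vanish for $r\in\{0,1\}$. Summing over $v$ proves the identity.

*Part (b).* Laplace transforms show that $\sum_vx_vZ_v$ has the law of $(\sum_vx_v^\theta)^{1/\theta}Z_1$. Since $\log Z_1$ is integrable,
$$\mathbb E\log\langle P_\theta,x\rangle=\mathbb E\log\sum_vx_vZ_v-\mathbb E\log\sum_vZ_v=\log\|x\|_\theta .$$
Taking $x=(1+u,1,\dots,1)$ and its permutations gives $\mathbb E\varphi_u(P_\theta)=\ell_{V,\theta}(u)$. Now apply (a) and Tonelli's theorem.

*Part (c).* We have $\ell_{V,\theta}(u)=V\log\|(1+u,1,\dots,1)\|_\theta$. For $u>0$, this is continuous and strictly increasing in $\theta$, with limits $\log(1+u)$ at $\theta=0$ and $\varphi_u(\mathrm{Unif})$ at $\theta=1$. Part (a) and dominated convergence give the first claim for finite $V$.

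Next, $\ell_{V,\theta}(u)$ increases to $\ell_{\infty,\theta}(u)$, so $h_V$ increases to $h_\infty$. Integrating by parts and substituting $s=1/(1+u)$,
$$h_\infty(\theta)=\int_0^\infty\frac{(1+u)^{\theta}-1}{u(1+u)}\,du=\int_0^1\frac{s^{-\theta}-1}{1-s}\,ds=\psi(1)-\psi(1-\theta).$$
This is an increasing bijection onto $(0,\infty)$. ∎

### B.2 Proof of Proposition 2.4

We first treat one step. Let $p\mapsto q(p)$ be any rule and put $Q=\mathbb E\,q(p)$. We claim that
$$D_{\rm kl}(Q\|\mathrm{Unif})\le\theta\;\mathbb E D_{\rm kl}(q(p)\|p). \tag{4}$$
Take $x_v=(VQ_v+\varepsilon)^{1/\theta}$, so that $\|x\|_\theta^\theta=1+\varepsilon$. By (1) and (2),
$$\theta\;\mathbb ED_{\rm kl}(q(p)\|p)\ge\sum_vQ_v\log(VQ_v+\varepsilon)-\log(1+\varepsilon).$$
Letting $\varepsilon\to0$ proves (4).

Let $\mathbb P_1$ be the joint law of the key and the watermarked text. Let $\mathbb P_0$ be the joint law of the key and an independent uniform text. Let $Q_t$ be the law of $y_t$ given the key and the history. The chain rule and convexity give
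$$D_{\rm kl}(\mathbb P_1\|\mathbb P_0)=\sum_t\mathbb E D_{\rm kl}\big(\mathrm{Law}(y_t\mid\mathcal K,y_1,\dots,y_{t-1})\,\|\,\mathrm{Unif}\big)\le\sum_t\mathbb ED_{\rm kl}(Q_t\|\mathrm{Unif}).$$
Given the key and the history, $p_t$ is a fresh copy of $p$ and $q_t$ is a function of it. By (4), the last sum is therefore at most $\theta\,\mathrm{KL}$.

The detector flags with probability at least $1-\beta$ under $\mathbb P_1$ and at most $\alpha$ under $\mathbb P_0$. Data processing gives $d(1-\beta\|\alpha)\le D_{\rm kl}(\mathbb P_1\|\mathbb P_0)$. ∎

### B.3 Proof of Theorem 2.5

For a fixed text, the $e_t$ are independent. They have mean one because $X_t$ is exchangeable and $\sum_v(X_{t,v}/\|X_t\|_\theta)^\theta=V$. Thus $M_t$ is a nonnegative martingale, and Ville's inequality bounds the type I error by $\alpha$.

For the watermarked text, let $\tau$ be the first time that $M_t\ge1/\alpha$, and let $N=\min(\tau,T)$. Then $M_N\le b/\alpha$, and no distortion is paid after $N$. The event $\{t\le N\}$ is determined before step $t$, and $X_t$ is independent of the earlier steps and of $p_t$. By the first expression in (3),
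$$\frac1\theta\,\mathbb E\log M_N=\mathrm{KL}+\mathbb E\sum_{t\le N}S_\theta(p_t)\ \ge\ \mathrm{KL}+\mu\,\mathbb EN-A .$$
In the last step we replaced each summand by its conditional mean given the history and used the hypothesis at $t=N$.

Hence $\mathrm{KL}+\mu\,\mathbb EN\le C$. This bounds the price and gives $\mathbb P(\tau>T)\le\mathbb EN/T\le C/(\mu T)$. ∎

The proof applies unchanged to any rule $q=q(p,X)$ whose expected divergence is bounded in $p$.

### B.4 Proof of Proposition 2.6

*Part (a).* By (3),
$$S_\theta(p)=\frac\varepsilon V\int_\varepsilon^\infty\Big[\big(\varphi_u(p)-\log(1+u)\big)-\big(\ell_{V,\theta}(u)-\log(1+u)\big)\Big]\frac{du}{u^2}.$$
By Lemma 2.2(a), the first term integrates to at least $\mathrm{Ent}(p)-\varepsilon/2$. The second is nonnegative for all $u>0$, so it integrates to at most $h_V(\theta)$.

*Part (b).* First fix any $u>-1$ and $\gamma\in(0,1)$. Let $X_v=1+u$ on a list $L$ that contains each token independently with probability $\gamma$, and let $X_v=1$ elsewhere.

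The function $f(s)=\log(1+us)$ satisfies $f(0)=0$ and $f''\ge-C_u$ on $[0,1]$, where $C_u=u^2/\min(1,1+u)^2$. Hence $f(s+s')\ge f(s)+f(s')-C_uss'$ when $s+s'\le 1$. By induction,
$$\log\langle p,X\rangle\ge\sum_{v\in L}f(p_v)-C_u\sum_{v<v',\ v,v'\in L}p_vp_{v'} .$$
Jensen's inequality and $\log(1+z)\le z$ give $\mathbb E\log\|X\|_\theta\le\gamma\,\ell_{\infty,\theta}(u)$. So this multiplier has surplus at least
$$\gamma\big(\varphi_u(p)-\ell_{\infty,\theta}(u)-\gamma C_u/2\big). \tag{5}$$

We now integrate (5) against $\nu$. For $u>0$, the ratio $\varphi_u(p)/u$ is decreasing in $u$, and $\varphi_u(p)\le V\log(1+u/V)$. Also, $\log(1+s)\le\ell_{\infty,\theta}(s)\le s^\theta/\theta$ for $s>0$. Splitting the integral at $u=RV$,
$$\int_R^\infty\varphi_u(p)\frac{du}{u^2}\le\frac{\log V}{R}\varphi_R(p)+\int_R^\infty\log(1+s)\frac{ds}{s^2}\le\frac{\log V}{R}\varphi_R(p)+\frac{R^{\theta-1}}{\theta(1-\theta)} .$$
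The atom of $\nu$ supplies the first term on the right, at the cost $(\log V)\,\ell_{\infty,\theta}(R)/R\le R^{\theta-1}(\log V)/\theta$. Arguing as in (a) on $[\varepsilon,R]$, we obtain
$$\int\big(\varphi_u(p)-\ell_{\infty,\theta}(u)\big)\,d\nu\ \ge\ \mathrm{Ent}(p)-h_\infty(\theta)-\frac\varepsilon2-\frac{R^{\theta-1}}\theta\Big(\log V+\frac1{1-\theta}\Big).$$
The last term equals $\varepsilon$ by the choice of $R$. Moreover, $\gamma\int C_u\,d\nu\le\gamma R(1+\log V)=\varepsilon$. Together with (5), these prove the bound on the surplus.

Finally, $1\le\log V\le R$ gives $1/\varepsilon\le|\nu|\le2/\varepsilon$, and $1\le X_v\le1+R$ gives the bound on $e_t$. ∎

### B.5 Proof of Theorem 2.3

*Part (a).* By Lemma 2.2(b), the source of i.i.d. copies of $P_\eta$ belongs to $\mathcal M$ and satisfies (2) with $\theta=\eta$. Apply Proposition 2.4.

*A general upper bound.* Suppose that $S_\theta(p)\ge c(\mathrm{Ent}(p)-h)$ for all $p$, with $c>0$ and $h<H$. Then Theorem 2.5 applies on all of $\mathcal M$, with $\mu=c(H-h)$ and $A=cB$. Its bound $\beta_T=C/(\mu T)$ on the type II error tends to zero.

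For large $T$, add a coin to the key. Run the algorithm with probability $(1-\beta)/(1-\beta_T)$, and otherwise leave the text unwatermarked. The type II error is then at most $\beta$. Letting $T\to\infty$,
$$\mathrm{OPT}\le(1-\beta)\big(\theta^{-1}\log(b/\alpha)+cB\big). \tag{6}$$

*Part (b).* Fix $\theta<\eta$, so that $h_V(\theta)<H$. Use Proposition 2.6(a) and $b=V$ in (6). Let $\varepsilon\to0$ and then $\theta\to\eta$.

*Part (c).* The lower bound follows from (a) and $d(1-\beta\|\alpha)\ge(1-\beta)\log(1/\alpha)-\log2$.

For the upper bound, we may pass to a subsequence on which $V$ is constant or tends to infinity. The first case follows from (b). In the second case, $\eta_V(H)\to\eta_\infty(H)$. Fix $\theta<\eta_\infty(H)$ and $\varepsilon\in(0,1)$ with $h_\infty(\theta)+2\varepsilon<H$. Proposition 2.6(b) gives (6) with $c\le1$ and $\log b=O(\log\log V)$. Thus $\mathrm{OPT}\le(1+o(1))(1-\beta)\log(1/\alpha)/\theta$, and $\theta$ can be taken arbitrarily close to $\eta_\infty(H)$. ∎

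### B.6 Discussion on Non-Random Models

For large $B$, the lower bound survives if $\mathcal M$ is restricted to fixed LMs with fixed prompts.

Fix $\theta\in(\eta,1)$ and a small $\varepsilon>0$, and draw an i.i.d. sequence of copies of $P_\theta$ in advance. Each realization is an LM. Since $h_V(\theta)>H$, the strong law of large numbers shows that it satisfies Assumption 2.1 with probability at least $1-\varepsilon$ once $B$ is large.

Take a watermark that is feasible on the restricted class, and switch it off at the first violation of the assumption. Until then, it runs exactly as on the admissible LM that continues with uniform distributions. Its price on the i.i.d. source is therefore at most its original worst-case price, and its type II error is at most $\beta+\varepsilon$. By Proposition 2.4, that worst-case price is at least $d(1-\beta-\varepsilon\|\alpha)/\theta$.

## C Proofs in Section 3

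### C.1 Proof of Proposition 3.1

Let $\rho=H/\log V$. Independently at each step, let $p_t=\mathrm{Unif}$ with probability $\rho$, and otherwise let $p_t$ be a point mass at a uniformly random token. This source belongs to $\mathcal M$.

Condition on the key and the history. A point mass is unchanged by the bias. When $p_t=\mathrm{Unif}$, the green mass becomes some number $g$, so the expected distortion is $\rho\,d(g\|\gamma)$. The law $Q_t$ of $y_t$ is uniform within each color and has green mass $\gamma+\rho(g-\gamma)$. Bounding KL divergence by $\chi^2$ divergence and then using Pinsker's inequality,
$$D_{\rm kl}(Q_t\|\mathrm{Unif})\le\frac{\rho^2(g-\gamma)^2}{\gamma(1-\gamma)}\le\frac{\rho}{2\gamma(1-\gamma)}\cdot\rho\,d(g\|\gamma).$$
This is (4) with $\theta=\rho/(2\gamma(1-\gamma))$. The rest of Appendix B.2 applies unchanged. ∎

### C.2 Proof of Theorem 3.2

Both defining conditions become weaker as $\theta$ grows, and both hold at $\theta=1$. Also $\eta_{\rm rg}(\xi)>0$, because $\mathbb E\varphi_1(p)>\log2=\lim_{\theta\to0}\ell_{\infty,\theta}(1)$. By continuity, its defining condition holds at $\theta=\eta_{\rm rg}(\xi)$.

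*Part (a).* The lower bound is Proposition 2.4. If $\theta<\eta(\xi)$, choose $x$ violating (2), and let $X$ be a uniformly random permutation of $x$. Then $\mu:=\mathbb ES_\theta(p)>0$. Apply Theorem 2.5 with $A=0$ and $b=V$, add the coin of Appendix B.5, and let $\theta\to\eta(\xi)$.

*Part (b).* If $\theta<\eta_{\rm rg}(\xi)$, choose $u$ with $\mathbb E\varphi_u(p)>\ell_{\infty,\theta}(u)$. By (5), a small enough listing probability $\gamma$ gives $\mathbb ES_\theta(p)>0$, and we conclude as in (a). When $u<0$, the listed tokens are the red ones, so the green ratio is $1-\gamma$ and the bias is $-\log(1+u)$.

A positive mean surplus also means that some $x$ violates (2). Hence $\eta_{\rm rg}(\xi)\le\eta(\xi)$.

*Part (c).* We need two lemmas.

**Lemma C.1.** If $\sigma$ is a uniform permutation of the vocabulary and $J$ is any discrete random variable, then the mutual informations satisfy $\sum_kI(\sigma(k);J)\le\kappa_V\,I(\sigma;J)$. Moreover, $\kappa_V\le2$.

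*Proof.* Bristiel and Caputo (2024, Corollary 1.14) prove that the permanent of a nonnegative $V\times V$ matrix is at most the product of the $\ell_{\kappa_V}$ norms of its rows. Dividing by $V!=V^{V/\kappa_V}$, this reads $\mathbb E\prod_kf_k(\sigma(k))\le\prod_k\|f_k\|_{\kappa_V}$.

Let $\lambda$ be a law on permutations with marginals $\lambda_k$, and take $f_k=(V\lambda_k)^{1/\kappa_V}$. The Gibbs variational inequality gives $\sum_kD_{\rm kl}(\lambda_k\|\mathrm{Unif})\le\kappa_VD_{\rm kl}(\lambda\|\mathrm{Unif})$. Apply this to the law of $\sigma$ given $J$ and average. The last claim follows from $(V!)^2\ge V^V$. ∎

**Lemma C.2.** For probability vectors $a\ll r$, we have $\sum_kd(a_k\|r_k)\le2D_{\rm kl}(a\|r)$.

*Proof.* Restrict to the support of $r$, which we may assume has at least two points. The right side minus the left side is the Bregman divergence of
$$F(a)=\sum_k\big[a_k\log a_k-(1-a_k)\log(1-a_k)\big].$$
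It suffices that $F$ is convex on the simplex (Vontobel, 2013), and we include the check. We need
$$\sum_kz_k^2\,\frac{1-2a_k}{a_k(1-a_k)}\ge0\quad\text{whenever }\sum_kz_k=0 .$$
This is clear if every $a_k\le1/2$. Otherwise, say $a_1=1-s$ with $s<1/2$. Then $a_k\le s$ for $k\ge2$, so by Cauchy–Schwarz these terms sum to at least
$$\frac{1-2s}{1-s}\sum_{k\ge2}\frac{z_k^2}{a_k}\ge\frac{1-2s}{s(1-s)}\,z_1^2 .$$
The right side is the negative of the first term. ∎

Let $\theta=\eta_{\rm rg}(\xi)$ and fix a positive $x$. Generate $p\sim\xi$ by drawing $r\sim\xi$ and an independent uniform permutation $\sigma$, and setting $p_{\sigma(k)}=r_k$. Sample $y$ from $q$, where $q_v\propto p_vx_v$, and put $J=\sigma^{-1}(y)$.

Condition on $r$. Let $\bar r$ be the law of $J$, and let $a_k(v)=\mathbb P(J=k\mid\sigma(k)=v)$. Then
$$\mathbb E[D_{\rm kl}(q\|p)\mid r]=I(\sigma;J)+D_{\rm kl}(\bar r\|r).$$
By data processing and the two lemmas,
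$$\frac1V\sum_{v,k}d(a_k(v)\|r_k)=\sum_k\Big[I\big(\sigma(k);\mathbf 1\{J=k\}\big)+d(\bar r_k\|r_k)\Big]\le\kappa_VI(\sigma;J)+2D_{\rm kl}(\bar r\|r).$$
If $r$ is uniform on its support, then $\bar r=r$ by symmetry. Put $\kappa=\kappa_V$ when this holds almost surely, and $\kappa=2$ otherwise. Averaging over $r$,
$$\frac1V\sum_v\mathbb E\sum_kd(a_k(v)\|r_k)\le\kappa\;\mathbb ED_{\rm kl}(q\|p). \tag{7}$$

Let $Q$ be the law of $y$, and let $m_v=VQ_v=\mathbb E\sum_ka_k(v)>0$. For each $v$, take $1+u=m_v^{1/\theta}$. By (1), $d(a\|r_k)\ge a\log(1+u)-\log(1+ur_k)$ for all $a\in[0,1]$. The definition of $\theta$ then gives
$$\mathbb E\sum_kd(a_k(v)\|r_k)\ge m_v\log(1+u)-\mathbb E\varphi_u(r)\ge\frac{m_v\log m_v-m_v+1}{\theta}.$$
Averaging over $v$ and using (7), we get $D_{\rm kl}(Q\|\mathrm{Unif})\le\kappa\theta\,\mathbb ED_{\rm kl}(q\|p)$. The equality case of (1), followed by (1) for the vector $x^{\kappa\theta}$, now gives
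$$\mathbb E\log\langle p,x\rangle=\sum_vQ_v\log x_v-\mathbb ED_{\rm kl}(q\|p)\le\sum_vQ_v\log x_v-\frac{D_{\rm kl}(Q\|\mathrm{Unif})}{\kappa\theta}\le\log\|x\|_{\kappa\theta}.$$
Since $x$ was arbitrary, $\eta(\xi)\le\kappa\theta$. ∎

### C.3 Computation of Example 3.3

With $w=1+u$, the defining condition is
$$f(w):=\frac{w^\theta-1}{\theta}-2\log\frac{1+w}2\ge0\quad\text{for all }w>0 .$$
Letting $w\to0$ forces $\theta\ge1/(2\log2)$. At this value, $f(0)=f(1)=0$.

The derivative $f'$ has the sign of $1+w-2w^{1-\theta}$. This function is strictly convex, is positive at $0$, and vanishes at $1$ with slope $2\theta-1>0$. So $f$ increases, then decreases until $w=1$, and then increases. Hence $f\ge0$. ∎

### C.4 Proof of Proposition 3.4

The variable $W_v=p_v^{1/a}X_v$ has Laplace transform $e^{-p_vs^a}$. So $W=\sum_vW_v$ is standard $a$-stable, and
$$\mathbb E\,q_v=\int_0^\infty\mathbb E\big[W_ve^{-sW}\big]\,ds=\int_0^\infty p_v\,as^{a-1}e^{-s^a}\,ds=p_v .$$
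Each multiplier is independent of the earlier steps and of $p_t$. Hence $y_t$ has conditional law $p_t$ given the history and $p_t$, both before and after stopping. This proves the first claim.

On the support of $p$, we have $\log(q_v/p_v)=c\log p_v+\log X_v-\log W$. Therefore
$$\mathbb E\Big[\sum_vq_v\log X_v-D_{\rm kl}(q\|p)\Big]=\mathbb E\log W+c\,\mathrm{Ent}(p).$$
Take $P_\theta$ independent of $X$, and compute $\mathbb E\log\langle P_\theta,X\rangle$ in both orders. Lemma 2.2(b) and the stability of $X$ give
$$\mathbb E\log\|X\|_\theta=\mathbb E\log W+c\,h_{V,a}(\theta),\qquad h_{V,a}(\theta):=\mathbb E\Big[\frac1{1-a}\log\sum_vP_{\theta,v}^a\Big].$$
Subtracting proves the formula for $S_\theta$. The bracket is a Rényi entropy. It lies in $[0,\log V]$ and tends to $\mathrm{Ent}(P_\theta)$ as $a\to1$, so $h_{V,a}(\theta)\to h_V(\theta)$.

The moments of $W$ are $\mathbb EW^s=\Gamma(1-s/a)/\Gamma(1-s)$ for $s<a$. In particular, $\mathbb E\log W=-c\,\psi(1)$. By Jensen's inequality and the monotonicity of $\psi$,
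$$\mathbb E\log\|X\|_\theta\le\frac1\theta\log\mathbb EW^\theta=-\frac1\theta\int_{1-\theta/a}^{1-\theta}\psi(s)\,ds\le-c\,\psi(1-\theta/a).$$
Thus $h_{V,a}(\theta)\le h_\infty(\theta/a)$.

Finally, $\mathbb E q=p$ implies $\mathbb ED_{\rm kl}(q\|p)\le\mathrm{Ent}(p)\le\log V$, so Theorem 2.5 and (6) apply to this rule. Fix $\theta<\eta_V(H)$ and let $a\to1$, so that $c\to0$. Then let $\theta\to\eta_V(H)$. This gives the bound of Theorem 2.3(b). ∎
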